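# ROUNDS OF CUTS FOR Δ-MESH CONVERGENCE: THE WORST-CASE EXPONENTS 2, 3 AND n−2

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibaraki's cutting plane method finds a best point of the Δ-mesh in a complementary convex programming problem after finitely many K-cuts, C-cuts and Δ-cuts. We determine how fast the work must grow when the problem is fixed and $\Delta=1/N$ tends to 0. Work is measured in rounds. K-cuts are free, and one round adds every cut implied by any one of the disjunctions that the method uses. The number of rounds is a lower bound on the number of cuts under every selection rule.

For bounded problems in $n$ variables with integer linear data and an interior point condition, the worst-case exponent of $1/\Delta$ is

* 2 if all constraints are linear;
* 3, as a supremum over all dimensions and degrees, if the convex constraints are polynomials with integer coefficients;
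* $n-2$, for $n\ge4$, if they are arbitrary convex functions, or even infinitely differentiable ones.

Each lower bound is given by one fixed problem without complementary pairs, and holds for all large odd $N$. The polynomial case is the main result. Its proof shows that nearly all vertices of a shrinking lattice polytope withstand the cuts for almost $N$ rounds.

## 1. Introduction

We consider the complementary convex programming problem of Ibaraki [10]:

$$
\begin{aligned}
P:\quad\text{maximize}\quad & z=-\sum_{j=1}^n a_{0j}x_j\\
\text{subject to}\quad & x_{n+i}=a_{i0}-\sum_{j=1}^n a_{ij}x_j, && i=1,\dots,m_1,\\
& x_k\ge0, && k=1,\dots,r=n+m_1,\\
& g_i(x)\le0, && i=1,\dots,m_2,\\
& x_px_q=0, && (x_p,x_q)\in C.
\end{aligned}
$$

The $g_i$ are convex functions on $R^n$. Let $F(Q)\subset R^n$ be the convex set defined by all constraints except the last line. A *piece* is a subset of $F(Q)$ obtained by setting one variable of each pair in $C$ to zero. Let $z_\Delta$ be the largest value of $z$ at a feasible point of $\Delta Z^n$, or $-\infty$ if there is none. We assume throughout:

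(A1) The $a_{ij}$ are integers, $F(Q)$ is bounded, and $\Delta=1/N$ for a positive integer $N$.

(A2) Every nonempty piece has a point at which all $g_i$ are negative.

Condition (A2) is a version, for all pieces, of the C-interior condition of [10]. It is vacuous when $m_2=0$.

The method of [10] uses Kelley's cuts (K-cuts) for the $g_i$ and C-cuts for the pairs. It also uses Δ-cuts, which express that one of $z,x_1,\dots,x_r$ is a multiple of Δ. Ibaraki proves finite convergence and remarks that a small Δ would make it slow. We ask how much of this slowness a better choice of cuts could remove. For the number $\rho(P,\Delta)$ of rounds, defined in Section 2, the answer is as follows.

| Convex constraints | Every fixed $P$ | Some fixed $P$, all large odd $N$ |
|---|---|---|
| none | $O(N^2)$ | $\Omega(N^2/\log N)$, with $n=4$ |
| integer polynomials | $O(N^3\log N)$ | $\Omega(N^{3-7/m})$, with $n=3m+2$, for each $m\ge8$ |
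| arbitrary, $n\ge4$ | $O(N^{n-2})$ | $\Omega(N^{n-2})$, with $g_i$ of class $C^\infty$ |

In current terms, Δ-cuts are split cuts from variable disjunctions. For 0-1 variables, $n$ rounds of such cuts suffice (Balas [3]). For general integer variables, Owen and Mehrotra [12] showed that the rounds converge to the integer hull, though not always finitely. Basu, Conforti, Di Summa and Jiang [4, Theorem 2.9] gave three-dimensional polytopes of height $h$ that need $\Omega(h)$ cuts. For terminating instances in fixed dimension, the rule-independent lower bounds known to us are, like this one, linear in the range of the variables. Arbitrary splits behave very differently. In fixed dimension, a bounded number of them refutes a polytope without integer points [6], and Bhardwaj and Narayanan [5] optimize with a number linear in the integrality gap.

Several ideas below are borrowed. The examples perturb a parity equation like that of Jeroslow [11]. Two tools come from the study of the convex layers of a grid [9]: Andrews' theorem [2] is used for lower bounds as in [1], and the squared norm for upper bounds as in [7]. Section 7 exploits the kind of slow geometric convergence found in [12] and [4, Theorem 2.4].

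## 2. Rounds of Cuts

For a compact convex set $K\subset F(Q)$, define

$$
\Gamma(K)=\bigcap_{\pi\in\{z,x_1,\dots,x_r\}}\operatorname{conv}\{x\in K:\pi(x)\in\Delta Z\}\ \cap\bigcap_{(x_p,x_q)\in C}\operatorname{conv}\{x\in K:x_px_q=0\}.
$$

One application of Γ is a *round*. Let $\rho(P,\Delta)$ be the least $t$ such that $z\le z_\Delta$ on $\Gamma^t(F(Q))$.

The operator Γ is monotone, and $\Gamma(K)\subset K$. If an affine function $\ell$ is nonnegative on $K$, a convex combination of points of $K$ has $\ell=0$ only when all its terms do. Hence

$$
(1)\qquad \Gamma^t(K)\cap\{\ell=0\}=\Gamma^t(K\cap\{\ell=0\}).
$$

**Theorem 1:** A terminating run of the method of [10] generates at least $\rho(P,\Delta)$ C-cuts and Δ-cuts in total. This holds for any choice of source rows and tableaus, whether old cuts are kept or deleted.

*Proof:* We show that, after $t$ cuts of these two kinds, all cuts generated so far hold on $\Gamma^t(F(Q))$. K-cuts hold on all of $F(Q)$. By induction, the nonbasic variables of the current tableau are nonnegative on $\Gamma^t(F(Q))$. A Δ-cut from row π follows from this nonnegativity and $\pi\in\Delta Z$. A C-cut follows from it and $x_px_q=0$. So the next such cut holds on $\Gamma^{t+1}(F(Q))$. At termination the linear program is infeasible or has value $z_\Delta$. QED.

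From now on all coordinates are multiplied by $N$, so that the mesh is $Z^n$. Distances and $\|\cdot\|$ refer to the maximum norm. Constants in $O$ and Ω may depend on $P$ but not on $N$, and $N$ is taken sufficiently large. Put

$$
\Gamma_i(K)=\operatorname{conv}\{x\in K:x_i\in Z\},\qquad \Gamma_0(K)=\bigcap_{i=1}^n\Gamma_i(K).
$$

Then $\Gamma(K)\subset\Gamma_0(K)$. If $K$ has no integer point, $\operatorname{rank}K$ denotes the least $t$ with $\Gamma_0^t(K)=\emptyset$.

## 3. Upper Bounds

We need two counting facts about a compact convex set $K\subset R^k$ of diameter $O(N)$.

(B1) Only $O(N^{k-1})$ integer points of $K$ are not interior to $K$.

(B2) If $K$ has no integer point, it meets only $O(N^{k-1})$ cubes $u+[0,1]^k$ with $u\in Z^k$.

To see these, take a point $u$ counted in either statement. There is $p\ne0$ with $p\cdot x\le p\cdot u$ on $K$, strictly in the case of (B2). Choose $\sigma\in\{-1,1\}^k$ with all $p_j\sigma_j\ge0$. Then none of $u+\sigma,u+2\sigma,\dots$ is counted. Thus $u$ is the last counted point on one of $O(N^{k-1})$ directed lines.

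**Theorem 2:** Let $U$ be a positive integer. Let $K\subset[0,U]^n$ be compact, convex and at distance at least η from $Z^n$, where $0<\eta\le1/2$. Then, with constants depending only on $n$,

(a) $\operatorname{rank}K=O(U^2/\eta)$;

(b) $\operatorname{rank}K=O(U^3\log(1/\eta))$;

(c) $\operatorname{rank}K$ is at most $n$ times the number of integer unit cubes that meet $K$.

*Proof:* Let $\mu_t\in[0,nU^2]$ be the maximum of $f(x)=\sum x_j^2$ on $K_t=\Gamma_0^t(K)$. Let $x$ attain $\mu_{t+1}$, and let $e\in[\eta,1/2]$ be its distance from $Z^n$. Some $x_i$ is at distance $e$ from $Z$. The point $x$ is the mean of a random point of $K_t$ whose $i$-th coordinate is an integer. That coordinate has variance at least $e(1-e)$, so

$$
\mu_t-\mu_{t+1}\ge e/2\ge\eta/2 .
$$

This proves (a).

Write $\langle\mu\rangle$ for the distance from μ to $Z$. As $f$ is integral on $Z^n$, we have $\langle\mu_{t+1}\rangle\le2nUe$. Therefore

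$$
\mu_t-\mu_{t+1}\ge\frac{\eta+\langle\mu_{t+1}\rangle}{8nU}.
$$

While $\mu_t$ stays in an interval $[j/2,(j+1)/2]$ with $j$ an integer, the number $\eta+\langle\mu_t\rangle\in[\eta,1]$ moves monotonically, by a factor of at least $1+1/(8nU)$ in each round. There are $2nU^2$ such intervals, which gives (b).

Part (c) is Gomory's lexicographic argument [8]. If $x_i$ is the first nonintegral coordinate of $x$, call $(x_1,\dots,x_{i-1},\lfloor x_i\rfloor)$ the label of $x$. The points with a given label form a lexicographic interval. Let $x$ be the lexicographic maximum of $K_t$. The points of $K_t$ that share its first $i-1$ coordinates form a face, on which the $i$-th coordinate is at most $x_i$. So $\Gamma_i(K_t)$ has no point with the label of $x$. The successive maxima thus have distinct labels, and each label is determined by $i$ and $\lfloor x\rfloor$. QED.

**Theorem 3:** Let $P$ satisfy (A1) and (A2).

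(a) If $m_2=0$, then $\rho(P,\Delta)=O(N^2)$.

(b) If the $g_i$ are polynomials with integer coefficients, then $\rho(P,\Delta)=O(N^3\log N)$.

(c) In all cases, $\rho(P,\Delta)=O(N^2+N^{n-2})$.

*Proof:* For each pair in $C$, (1) gives

$$
\Gamma^{t+1}(K)\subset\operatorname{conv}\bigl(\Gamma^t(K\cap\{x_p=0\})\cup\Gamma^t(K\cap\{x_q=0\})\bigr).
$$

Apply this once for each pair, as in [3]. At the price of $|C|$ more rounds, it then suffices to obtain $z\le Nz_\Delta$ on each nonempty scaled piece $NF$.

By (A2), $F$ has the same affine hull as the polyhedron given by its linear constraints. So the affine hull of $NF$ is $\{x:Ex=Nf\}$ for fixed integral $E$ and $f$. If this subspace has no integer point, its distance from $Z^n$ is at least a positive constant. Theorem 2(a) then empties $NF$ in $O(N^2)$ rounds.

Otherwise its integer points are a translate of a fixed lattice. Shrinking a relative ball of $NF$ towards a maximizer of $z$, we find an integer point of $NF$ within distance $O(1)$ of that maximizer. Hence only $O(1)$ of the sets

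$$
L_k=NF\cap\{z=k\},\qquad k\in Z,\quad k>Nz_\Delta,
$$

are nonempty. None of them has an integer point. The first round replaces the maximum of $z$ by an integer bound. Once $z\le k$ holds, (1) shows that $\operatorname{rank}L_k+1$ further rounds give $z\le k-1$. It remains to bound $\operatorname{rank}L_k$, for which we use Theorem 2 with $U=O(N)$.

In case (a), every integer point violates a linear constraint of $L_k$ by at least 1. So η can be taken constant.

In case (b), an integer point $u$ may instead violate a polynomial constraint, and then $g_i(u/N)\ge N^{-\deg g_i}$. The $g_i$ are Lipschitz on bounded sets, so $\log(1/\eta)=O(\log N)$.

In case (c), if the hyperplane $z=k$ has no integer point, η is again constant. If it has one, apply (B2) in a fixed basis of its lattice, which has rank $n-1$. Each cell of that lattice meets $O(1)$ unit cubes of $R^n$. Thus $L_k$ meets $O(N^{n-2})$ unit cubes, and Theorem 2(c) applies. QED.

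## 4. A Family of Examples

Let $d=n-1$, and let φ be a convex function on $R$. In unscaled variables, consider

$$
\begin{aligned}
P(\varphi):\quad\text{maximize}\quad & z=-y\\
\text{subject to}\quad & \pm\bigl(2(x_1+\dots+x_d)-1\bigr)-y+\varphi(y)\le0,\\
& 0\le x_1,\dots,x_d,y\le1 .
\end{aligned}
$$

We use three functions:

* $\varphi_1=0$;
* $\varphi_2(y)=y^{12n+2}$;
* the $C^\infty$ function $\varphi_3$ that vanishes for $y\le0$ and has $\varphi_3''(y)=\exp(-y^{-n})$ for $y>0$.

For $\varphi_1$ the first two constraints are linear rows. For the others they are $g_1$ and $g_2$. Conditions (A1) and (A2) hold; for (A2) take $y=\sum x_j=1/2$.

Let $N$ be odd, let $b=(N-1)/2$, and define

$$
H_\varepsilon=\{x\in R^d:\ x\ge0,\ x_1+\dots+x_d=b+\varepsilon\}.
$$

After scaling, the first two constraints read $|2\sum x_j-N|\le y-N\varphi(y/N)$. The left side is at least 1 at integer points.

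For $\varphi_1$, the best mesh points have $y=1$, and the level $y=0$ contains $H_{1/2}$. For $\varphi_2$ and $\varphi_3$, the best mesh points have $y=2$, and the level $y=1$ contains $H_\varepsilon$ with $\varepsilon=N\varphi(1/N)/2>0$.

On this copy of $H_\varepsilon$, every row that can produce a Δ-cut is an integer constant, $x_j$ or $N-x_j$. So Γ acts on its subsets as $\Gamma_0$ does. By monotonicity,

$$
(2)\qquad \rho(P(\varphi),\Delta)\ge\operatorname{rank}H_\varepsilon .
$$

## 5. Lower Bound for Linear Constraints

**Theorem 4:** For $n=4$ and odd $N$, $\rho(P(\varphi_1),\Delta)=\Omega(N^2/\log N)$.

*Proof:* Choose $c\in(Z+\frac12)^3$ with $\sum c_j=N/2$ and all $c_j\ge N/6-1$. Put $\xi=x-c$. Then $H_{1/2}$ lies in the plane $\sum\xi_j=0$ and contains all points of that plane with $\|\xi\|\le N/7$. Integrality of $x_j$ means $\xi_j\in Z+\frac12$. So $\Gamma_0$ commutes with the group generated by the coordinate permutations and $\xi\mapsto-\xi$.

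Write $(a,u)$ for the point $\xi=(a,\ u-a/2,\ -u-a/2)$. Its norm is $a$ when $|u|\le a/2$. Let $\Lambda=N/(100\ln N)$, and define a concave function ψ on $s\ge0$ by

$$
\psi(0)=0,\qquad\psi'(s)=\max\{3/2,\ \Lambda/(1+s)\}.
$$

For $N/12\le h\le N/7$, consider the points

$$
(3)\qquad (k,\pm\psi(h-k)),\qquad k\in Z+\tfrac12,\quad k\le h .
$$

Let $X_h$ be the convex hull of those with $h-k\le\Lambda$ and of their images under the group. We have $\psi(\Lambda+2)\le N/100+o(N)\le(h-\Lambda-2)/2$. Hence $\emptyset\ne X_h\subset H_{1/2}$.

The set $X_h$ also contains the points (3) with $h-k\le\Lambda+2$. Indeed, take the plus sign. For $\Lambda-1\le h-k\le\Lambda+2$, the value of $\xi_1-\xi_3$ is constant, while $\xi_2$ is nonpositive and increases with $h-k$. So the additional points lie between the last generator and its image under $\xi\mapsto(-\xi_3,-\xi_2,-\xi_1)$.

Put $\sigma=3/\Lambda\le1$. We claim that, for $h-\sigma\ge N/12$,

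$$
(4)\qquad X_{h-\sigma}\subset\Gamma_0(X_h).
$$

By symmetry it suffices to treat a generator $w=(k,\psi(s-\sigma))$, where $s=h-k\in[\sigma,\Lambda+\sigma]$. It lies in $X_h$ and has $\xi_1\in Z+\frac12$. We shall find a segment in $X_h$, centered at $w$, on each half of which both $\xi_2$ and $\xi_3$ change by at least 1. This gives $w\in\Gamma_0(X_h)$. Note that

$$
e:=\psi(s)-\psi(s-\sigma)\ge\sigma\psi'(s)\ge3/(1+s).
$$

If $s\le2$, then $e\ge1$, and the segment with ends $w\pm(0,1)$ serves.

If $s>2$, put $\omega=\psi'(s)$ and take the ends

$$
(k-\tau,\ \psi(s)-e+\tau\omega),\qquad\tau=\pm3/(2\omega)\in[-1,1].
$$

On each half, $\xi_2$ and $\xi_3$ change by at least $\frac32(1-\frac1{2\omega})\ge1$. On $[s-1,s+1]$ we have $|\psi'-\omega|\le\omega/s$. Interpolating between the points (3) at levels $k-1$, $k$ and $k+1$, we see that $X_h$ contains $(k-\tau,u)$ whenever

$$
0\le u\le\psi(s)+\tau\omega-3/(2s).
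$$

Both ends qualify, since $e\ge3/(2s)$ and $\psi(s-\sigma)\ge\psi(1)\ge3/2$. This proves (4).

Relation (4) can be applied $\Omega(N/\sigma)=\Omega(N^2/\log N)$ times, and (2) completes the proof. QED.

## 6. Lower Bound for Polynomial Constraints

The set $H_\varepsilon$ passes very close to about $N^{d-1}$ integer points. We follow those that remain close while the cuts are made. A point can begin to recede only when it is a vertex of a suitable lattice polytope, and at any time roughly a fraction $N^{-2}$ of the points are such vertices. Nearly every vertex then needs almost $N$ steps to recede. Together these give the exponent 3.

We use the following theorem of Andrews [2]: a $k$-dimensional polytope in $R^k$, $k\ge2$, with integer vertices and volume $V$ has $O(V^{(k-1)/(k+1)})$ vertices. It implies that

$$
(5)\qquad\text{a polytope with integer vertices in }[0,N]^m\text{ has }O(N^{m-2+2/(m+1)})\text{ vertices.}
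$$

For a polytope of lower dimension, first project it injectively onto a coordinate subspace of that dimension.

**Theorem 5:** Let $m\ge8$ and $n=3m+2$. For all large odd $N$,

$$
\rho(P(\varphi_2),\Delta)\ge N^{3-7/m}/n .
$$

*Proof:* Here $d=3m+1$. Put

$$
B=N^{d+1},\qquad\delta=B^{-5},\qquad T=\lfloor N^{1-5/m}\rfloor,\qquad T^*=\lfloor N^{3-7/m}\rfloor .
$$

The choice of $\varphi_2$ gives $0<\varepsilon\le B^{-12}$. Cramer's rule gives two facts about integer points of $[0,N]^k$, $k\le d$.

(D1) If such a point is interior to the convex hull of others, the hull contains the ball of radius $4N/B$ about it. Indeed, each facet has an integer normal $p$ with $\|p\|_1\le d!\,N^{d-1}$.

(D2) If such a point is a convex combination of affinely independent ones, every positive weight is at least $1/(d!\,N^d)\ge1/B$.

Let $K_0=H_\varepsilon$ and $K_{t+1}=\Gamma_{i(t)}(K_t)$, where $i(t)$ runs cyclically through $1,\dots,d$. These are nested polytopes, and $K_{dt}\subset\Gamma_0^t(H_\varepsilon)$. By (2), it suffices to prove $K_{T^*}\ne\emptyset$.

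**Step 1: The points that are followed.**

A *slice* is a subset of $R^d$ obtained by fixing some coordinates at integer values. The other coordinates are *free*. A *link* is a pair of slices $A\supset A'$, where $A'$ arises from $A$ by fixing a further set $I$ of coordinates, $1\le|I|\le m$, at values $a\in Z^I$. The link is *exposed* for a finite set $S$ if $a$ is not interior, in $R^I$, to $\operatorname{conv}\{w_I:w\in S\cap A\}$.

A *flag* is a chain $R^d=A_0\supset\dots\supset A_j$ of $j\le3$ links, with $j=0$ allowed. Its *end* is $A_j$, and it *passes through* the points of $A_j$. The end always has a free coordinate. A flag is *exposed* if all its links are. It is *regular* if its exposed links form an initial segment of length at most two.

A point $v\in S$ is a *corner* of $S$ if it is a vertex of $\operatorname{conv}(S\cap A)$ for some slice $A$ with exactly $m+1$ free coordinates. When $S$ shrinks, exposed links stay exposed, and surviving corners stay corners.

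We define sets $S_0\supset S_1\supset\cdots$, starting from

$$
S_0=\{v\in Z^d:\ v\ge0,\ \textstyle\sum v_j=b\},\qquad|S_0|=\Omega(N^{d-1}).
$$

Let $e_t(v,A)$ be the distance from $v$ to $K_t\cap A$, infinite if that set is empty. For $v\in S_t$, let $E_t(v)$ be the maximum of $e_t(v,A)$ over the ends $A$ of the flags through $v$ that have at most two links and are exposed for $S_t$. Adding ε to a free coordinate shows that $e_0(v,A)\le\varepsilon$ for the end $A$ of any flag through $v$.

To obtain $S_{t+1}$, first delete every $v\in S_t$ such that

(i) a flag through $v$ with three links is exposed for $S_t$; or

(ii) $t\ge T$ and $v$ is a corner of $S_{t-T}$; or

(iii) neither of these holds, and $E_t(v)>B^{-8}$.

Then repeat the following on the remaining set $S$ as long as possible.

(iv) Delete a point $v$ if some flag through $v$ has its last link exposed for $S_t$, while its other links are all exposed for $S$ but not all exposed for $S_t$.

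Rules (i) and (iv) are designed to give the following property.

(R) Let $v\in S_t$. Let a flag through $v$ have all its links, except possibly the last, exposed for $S_t$. Then the flag is regular for every $S_s$ with $s\le t$ and $v\in S_{s+1}$.

To prove (R), suppose that link $j+1$ is exposed for $S_s$. The first $j$ links are exposed for $S_t$. If they were not all exposed for $S_s$, they would become so in passing from some $S_{s'}$ to $S_{s'+1}$, with $s\le s'<t$. Rule (iv) would then have deleted $v$. So the exposed links form an initial segment. By (i) there are at most two of them.

**Step 2: The followed points stay close.**

We prove by induction on $t$ that

$$
(6)\qquad E_t(w)\le\delta\quad\text{for all }w\in S_t,
$$

$$
(7)\qquad e_t(w,A)\le B^3E_t(w)\quad\text{if }A\text{ is the end of a flag regular for }S_t\text{ and }w\in S_t\cap A.
$$

Statement (6) holds for $t=0$. Assume it for $t$. At the end of the exposed segment of a regular flag, (7) holds with factor 1. We show that each later link $A\supset A'$, fixing $x_I=a$, costs a factor of at most $B$.

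At most two such links precede it, so all points of $S_t\cap A$ are within $B^2\delta$ of $K_t\cap A$. The link is not exposed. By (D1) and a comparison of support functions, the projection of $K_t\cap A$ to $R^I$ contains the ball of radius $\beta=2N/B$ about $a$. Let $w\in S_t\cap A'$. Let $x$ be a nearest point of $K_t\cap A$, at distance $e>0$. Choose $x'\in K_t\cap A$ with $x'_I=a-(\beta/e)(x_I-a)$. Then $(\beta x+ex')/(\beta+e)$ lies in $K_t\cap A'$. Its distance from $w$ is at most $e+Ne/\beta\le Be$. This proves (7) for $t$.

Now let $v\in S_{t+1}$. Take a flag through $v$ with at most two links that is exposed for $S_{t+1}$, and let $A$ be its end. If $i=i(t)$ is free in $A$, extend the flag by fixing $x_i=v_i$. In either case the resulting end $A'$ satisfies $K_t\cap A'\subset K_{t+1}\cap A$. By (R), (7) and rule (iii),

$$
e_{t+1}(v,A)\le e_t(v,A')\le B^3B^{-8}=\delta .
$$

This proves (6) for $t+1$.

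**Step 3: A point does not recede before it is a corner.**

We prove that

$$
(8)\qquad E_t(v)\le2\varepsilon\quad\text{if }t\le T^*,\ v\in S_{t+1},\text{ and }v\text{ is not a corner of }S_t .
$$

Let $A$ be one of the ends occurring in $E_t(v)$. Call a free coordinate $i$ of $A$ *movable* if $v$ is a convex combination, with positive weights, of points of $S_t\cap A$ whose $i$-th coordinates are not all $v_i$. At most $m$ free coordinates are immovable. Otherwise the slice through $v$ in which just $m+1$ of them are free would make $v$ a corner.

Fix the immovable coordinates at their values in $v$, obtaining a slice $A^*\subset A$. By (R), $A^*$ is the end of a flag that is regular for every $S_s$ with $s\le t$. Put $e_s=e_s(v,A^*)$.

Let $s<t$ and $i=i(s)$. If $i$ is not free in $A^*$, then $e_{s+1}=e_s$. Otherwise $i$ is movable. A suitable vertex of the polytope of convex representations of $v$ gives

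$$
v=\sum_k\lambda_kw^k,\qquad w^k\in S_t\cap A,
$$

with positive weights and affinely independent $w^k$, where not all $w_i^k$ equal $v_i$. All $w^k$ lie in $A^*$, by the definition of immovable coordinates. By (D2), $\lambda_k\ge1/B$. By (6) and (7) at time $s+1$, there are $\tilde w^k\in K_{s+1}\cap A^*$ with $\|\tilde w^k-w^k\|\le B^3\delta$.

Let $x\in K_s\cap A^*$ be nearest to $v$. We may assume $x_i\ge v_i$, the other case being symmetric. For some $l$ we have $w^l_i\le v_i-1$, and so $\tilde w^l_i\le v_i-1/2$. Hence, for some $\mu\in[0,2e_s]$, the point $(x+\mu\tilde w^l)/(1+\mu)$ of $K_s$ has $i$-th coordinate $v_i$. It therefore lies in $K_{s+1}$.

Put $\nu=2Be_s$, so that $\nu\lambda_l\ge\mu$. Then

$$
\frac{x+\nu\sum_k\lambda_k\tilde w^k}{1+\nu}
$$

is a convex combination of that point and the $\tilde w^k$, and lies in $K_{s+1}\cap A^*$. Its distance from $v$ is at most $e_s+\nu B^3\delta=(1+2/B)e_s$. Consequently $e_t(v,A)\le e_t(v,A^*)\le(1+2/B)^{N^3}\varepsilon\le2\varepsilon$, which proves (8).

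**Step 4: A point that recedes quickly has a large box of separating vectors.**

Let $v$ be deleted from $S_t$ by rule (iii), where $t<T^*$. Then $t>0$. Put $t'=\max\{0,t-T\}$ and $L=t-t'$, so that $1\le L\le T$. We have $E_{t'}(v)\le2\varepsilon$. This is clear if $t'=0$, and otherwise follows from (8) because (ii) does not apply.

Choose a longest flag through $v$ that is exposed for $S_t$ and whose end $A$ has $e_t(v,A)>B^{-8}$. It has at most two links, because (i) does not apply. Passing to a smaller slice cannot decrease $e_t$. So no link from $A$ to a slice containing $v$ is exposed for $S_t$. Let $J$ be the set of free coordinates of $A$; then $|J|\ge m+1$.

We construct vectors $p^0,\dots,p^L$, supported on $J$, such that

$$
(9)\qquad p^s\cdot(v-x)\ge1\quad\text{for all }x\in K_{t-s}\cap A,
$$

and *consecutive vectors differ in at most one coordinate*. Separation gives $p^0$ with $\|p^0\|_1<B^8$. Given $p^s$, let $i=i(t-s-1)$. Inequality (9) holds on $K_{t-s-1}\cap A\cap\{x_i=v_i\}$, since this set lies in $K_{t-s}$. If $i\notin J$, take $p^{s+1}=p^s$. If $i\in J$, linear programming duality lets us add a multiple of $v_i-x_i$ to the left side so that the inequality holds on the whole polytope $K_{t-s-1}\cap A$. If the section is empty, a sufficiently large multiple of the proper sign does this. The new left side defines $p^{s+1}$.

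Let $I\subset J$ have $m$ elements. By (R) and (7), $K_{t'}\cap A$ has a point $x$ with $x_I=v_I$ and $\|x-v\|\le2B^3\varepsilon$. Then (9) gives

$$
\sum_{j\notin I}|p_j^L|\ge B^9/2 .
$$

As $I$ is arbitrary, more than $m$ coordinates have $|p_j^L|\ge B^9/(2d)>3B^8$.

Many coordinates have thus grown within $T$ steps. To locate a rapid change in each, put

$$
\alpha_s=(1+1/T)^{-s}\ge1/3,\qquad M_j=\max_{0\le s\le L}\alpha_s|p_j^s| .
$$

Let $G\subset J$ consist of $m$ coordinates with the largest $M_j$. For $i\in G$ we have $M_i>B^8>|p_i^0|$, so the maximum is attained at some $s=s(i)\ge1$. At this index, $|p_i^{s-1}|\le|p_i^s|/(1+1/T)$. Hence $p^{s-1}$ and $p^s$ differ in coordinate $i$, and only there, and

$$
(10)\qquad\alpha_s|p_i^s-p_i^{s-1}|\ge M_i/(2T).
$$

Divide all $p^s$ and $M_j$ by $\max_jM_j$, which thereby becomes 1. By (9), any nonnegative combination $q$ of the $p^s$ has $q\cdot(x-v)\le0$ on $K_t\cap A$. So (6) gives

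$$
(11)\qquad q\cdot(w-v)\le\delta\|q\|_1\quad\text{for all }w\in\operatorname{conv}(S_t\cap A).
$$

We next show that

$$
(12)\qquad B^{-2}\le M_i\le1\quad\text{for all }i\in G .
$$

Take $q=\alpha_sp^s$ having a coordinate of absolute value 1 in $G$. The link that fixes $x_G=v_G$ is not exposed for $S_t$. By (D1), some $w\in\operatorname{conv}(S_t\cap A)$ has $q_G\cdot(w-v)_G\ge4N/B$. The coordinates outside $G$ contribute at least $-dN\min_{i\in G}M_i$ to $q\cdot(w-v)$. Thus (11) gives $4N/B\le d\delta+dN\min_{i\in G}M_i$, and (12) follows.

Finally, consider the vectors

$$
q=\sum_{i\in G}\alpha_{s(i)}\bigl((1-\theta_i)p^{s(i)}+\theta_ip^{s(i)-1}\bigr),\qquad\theta\in[0,1]^G .
$$

They satisfy $|q_j|\le mM_j$ for every $j$, and $\theta_i$ affects only $q_i$. By (10), their restrictions $q_G$ fill a box

$$
Y(v)\subset\prod_{i\in G}[-mM_i,\ mM_i]
$$

whose $i$-th side is at least $M_i/(2T)$. By (11), if $w\in S_t$ agrees with $v$ outside $G$, then

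$$
(13)\qquad q\cdot(w-v)_G\le md\,\delta\quad\text{for all }q\in Y(v).
$$

**Step 5: Few points are deleted.**

We count the deletions made at times $t<T^*$.

*Rule (iii).* Fix $t$. Classify the deleted points by the set $G$, their coordinates outside $G$, and the integers $\lfloor\log_2M_i\rfloor$ for $i\in G$. By (12) there are $O(N^{d-m}\log^mN)$ classes.

Shrink each $Y(v)$ by a factor of 2 about its center. Within a class, the shrunken boxes are disjoint. Indeed, suppose that $q$ belongs to those of $v\ne w$. By symmetry assume $q\cdot(w-v)_G\ge0$, and choose $i\in G$ with $w_i\ne v_i$. Changing $q_i$ by $1/(8TB^2)$ in the proper direction gives $q'\in Y(v)$ with

$$
q'\cdot(w-v)_G\ge1/(8TB^2)>md\,\delta,
$$

contrary to (13).

Comparing volumes, each class has at most $(16mT)^m$ points. The total over all $t$ is

$$
O(N^3\cdot N^{d-m}\,T^m\log^mN)=O(N^{d-2}\log^mN).
$$

*Rule (i).* Fix $t$, a slice $A$ and a set $I$ of its free coordinates. By (B1), only $O(N^{|I|-1})$ values of $x_I$ give an exposed link whose smaller slice meets $S_t$. A slice with $k\ge1$ free coordinates contains $O(N^{k-1})$ points of $S_0$. So each of the three links saves a factor $N$, and $O(N^{d-4})$ points are deleted at time $t$. The total is $O(N^{d-1-7/m})$.

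*Rule (iv).* Charge each deletion to the flag formed by all links but the last. That flag is exposed for $S_{t+1}$ and not for $S_t$, which happens for at most one $t$. Suppose its end has $k$ free coordinates. The points charged to it lie on a further link exposed for $S_t$, so by the preceding count there are $O(N^{k-2})$ of them. There are $O(N^{d-k})$ such flags through points of $S_0$. The total is $O(N^{d-2})$.

*Rule (ii).* There are $O(N^{d-m-1})$ slices that have $m+1$ free coordinates and meet $S_0$. In each, the equation $\sum v_j=b$ eliminates one coordinate. By (5), every $S_t$ has $O(N^{d-3+2/(m+1)})$ corners. A point deleted by (ii) has been a corner at $T$ or more times. The total is therefore

$$
O\bigl((T^*/T)\,N^{d-3+2/(m+1)}\bigr)=O\bigl(N^{d-1-2/m+2/(m+1)}\bigr).
$$

All four totals are $o(N^{d-1})$. Hence $S_{T^*}\ne\emptyset$. Applying (6) to the flag with no links gives $K_{T^*}\ne\emptyset$. QED.

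## 7. Lower Bound for Smooth Constraints

By Theorem 2(b), an exponent above 3 requires ε to be far smaller than any power of $1/N$. The function $\varphi_3$ provides this.

**Theorem 6:** For $n\ge4$ and odd $N$, $\rho(P(\varphi_3),\Delta)=\Theta(N^{n-2})$.

*Proof:* The upper bound is Theorem 3(c). For the lower bound, note that

$$
0<\varepsilon\le\exp(-N^n)\le(2N+2)^{-N^{d-1}}.
$$

Let $v\in Z^d$ have $\sum v_j=b$. Let $J$ be a set of $k\ge2$ coordinates, and put

$$
V=\{x:\ \textstyle\sum x_j=b+\varepsilon,\ x_j=v_j\text{ for }j\notin J\}.
$$

For an integer $1\le s\le N$, call $W_s=\{x\in V:\|x-v\|\le s\}$ a $(k,s)$-*block*. Define $f(k,1)=1$, $f(2,s)=s$, and otherwise

$$
f(k,s)=f(k-1,\lfloor s/2\rfloor)+f(k,s-1).
$$

By induction, $f(k,s)\le s^{k-1}$, and $f(k,s)=\Omega(s^{k-1})$ for fixed $k$. We show that every $(k,s)$-block has rank at least $f(k,s)$. Since $H_\varepsilon$ contains a $(d,\lfloor b/d\rfloor)$-block, the theorem then follows from (2).

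For $s=1$ the block is nonempty. For $k=2$, $s\ge2$ and $i\in J$, the block is the segment on which $x_i-v_i\in[-s+\varepsilon,s]$. One round leaves the range $[-s+1,s-1+\varepsilon]$, which includes $W_{s-1}$.

Let $k\ge3$, $s\ge2$ and $T=f(k-1,\lfloor s/2\rfloor)$. For $i\in J$, each facet $x_i=v_i\pm s$ of $W_s$ contains a $(k-1,\lfloor s/2\rfloor)$-block. Its center is found by spreading the compensating change $\mp s$ as evenly as possible, in integers, over $J\setminus\{i\}$. By induction and monotonicity, $K_t=\Gamma_0^t(W_s)$ meets all these facets for $t<T$.

Let $u$ be an integer point with $\|u-v\|\le s-1$ that agrees with $v$ outside $J$. Put $\delta_t=(2N+2)^{-t}$. We claim that

$$
(14)\qquad\{x\in V:\|x-u\|\le\delta_t\}\subset K_t,\qquad0\le t\le T .
$$

This is clear for $t=0$. Assume it for some $t<T$. Let $x\in V$ have $\|x-u\|\le\delta_{t+1}$, so that $x\in K_t$. We must show $x\in\Gamma_i(K_t)$ for each $i$, which is trivial when $x_i=u_i$. By symmetry let $i\in J$ and $x_i=u_i+\lambda$ with $\lambda>0$.

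Since $K_t$ contains $x$ and meets the facet $x_i=v_i+s$, it has a point $w$ with $w_i=u_i+1$. The point $x'=(x-\lambda w)/(1-\lambda)$ lies in $V$, has $x'_i=u_i$, and satisfies

$$
\|x'-u\|\le\frac{(2N+1)\delta_{t+1}}{1-\delta_{t+1}}\le\delta_t .
$$

So $x'\in K_t$, and $x=(1-\lambda)x'+\lambda w\in\Gamma_i(K_t)$. This proves (14).

Every vertex of $W_{s-1}$ arises from such a point $u$ by adding ε to one coordinate. As $\varepsilon\le\delta_T$, we obtain $W_{s-1}\subset K_T$. Hence $\operatorname{rank}W_s\ge T+f(k,s-1)=f(k,s)$. QED.

## 8. Discussion

Theorems 1 and 6 show that finite Δ-mesh convergence cannot be strengthened to a bound whose exponent is independent of $n$. This is so even for smooth convex problems with an interior point, whatever selection rule is used. For polynomial data the number of rounds has a dimension-free exponent, and by Theorems 3 and 5 the least such exponent is 3.

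The upper bounds count rounds, and a round may contain many cuts. They show that our lower bounds on rounds have the best possible exponents. They do not bound the number of individual cuts made by the method of [10]. We have also not settled the logarithmic factors, or the exact exponent for polynomial data at a given $n$.

The lower bounds depend on the restriction of Δ-cuts to the rows of the given problem. In every example, the single disjunction on $x_1+\dots+x_d$ removes $H_\varepsilon$ at once. A substantial worst-case improvement of the method therefore requires new disjunctions.
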